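# Monotone Positional Encodings Can Make C-RASP Turing-Complete, but Only at Fractional-Exponential Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Hahn, Zetzsche and Lin proved that a specially designed relative positional encoding (RPE) makes Chain-of-Thought (CoT) C-RASP, and hence softmax transformers, Turing-complete. Their CoT is exponentially long even for easy languages. We determine how far this can be improved with *monotone* RPEs, which are built from finitely many windows whose edges never move backwards. These include local, periodic and sliding-window patterns, and all relations definable by real arithmetic with exponentiation.

If CoT C-RASP with monotone RPEs recognizes palindromes within a nondecreasing total length $T(n)\ge 2n$, then some fixed iterate $T\circ\cdots\circ T$ is eventually at least $2^n$. The same holds for fixed softmax transformers with monotone biases, RoPE or ALiBi, provided that they have inverse-polynomial margins and that their logits are unscaled or scaled by the logarithm of the query position. The bound is tight. For every such $T$, three monotone RPEs give Turing-completeness and recognize every language in P within length $O(T(n))+\mathrm{poly}(n)$.

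We also show that no semialgebraic RPE makes CoT C-RASP Turing-complete, and that for every $D\ge2$ some RPE makes it Turing-complete at depth $D$ but not at depth $D-1$.

## 1 Introduction

Chain-of-Thought (CoT) lets a transformer append tokens to its input before it answers. With hard attention, this suffices to simulate Turing machines step by step (Pérez et al., 2021; Merrill & Sabharwal, 2024). Jiang et al. (2025) obtained Turing-completeness for softmax attention. They work in C-RASP, a counting logic that compiles to length-generalizable softmax transformers (Yang & Chiang, 2024; Huang et al., 2025). Counting alone handles unary inputs, but it fails on binary palindromes. For arbitrary inputs they therefore add a Relative Positional Encoding (RPE), which in their framework may be any binary relation on positions. So *what must an RPE do to give Turing-completeness, and how long must the CoT then be?*

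**Are windows enough?** The RPE of Jiang et al. lets position $j$ select the positions listed in the binary expansion of $j$. Their program waits until the selected set matches the input, which takes total length more than $2^n$. They leave complexity questions open. At the other extreme, local and periodic relations do not give Turing-completeness (Kraus et al., 2026).

Between these lie the patterns formed from finitely many windows whose edges move forward at arbitrary speeds. We call them *monotone*. Sliding windows of fixed or growing size, attention sinks, and chunked and dilated attention are monotone. So is every relation written with $+$, $\times$, $\exp$, $\log$ and inequalities.

**Contributions.** Call a function $T$ *fractional-exponential* if some fixed iterate of $T$ is eventually at least $2^n$. Polynomials and quasi-polynomials are not fractional-exponential. Functional roots of the exponential are, although they grow more slowly than every $2^{n^\varepsilon}$. We show that this growth rate is the exact price of monotone RPEs. Below, $T$ is nondecreasing and $T(n)\ge2n$.

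First, if CoT C-RASP with monotone RPEs recognizes palindromes within total length $T(n)$, then $T$ is fractional-exponential (Theorem 3.1). This holds at every depth, and even for uncomputable RPEs. It extends to softmax transformers with real weights and content-based attention, under the margin and scaling assumptions of Section 2.3.

Second, every fractional-exponential $T$ can be attained. Three monotone RPEs, independent of the language, give Turing-completeness and recognize all of P within length $O(T(n))+\mathrm{poly}(n)$ (Theorem 4.1). The construction also yields transformers that satisfy the assumptions of the lower bound. Like the RPE of Jiang et al., ours depend on both positions and not only on their distance.

Third, the same rate governs whether CoT C-RASP is Turing-complete at all. Consider a sliding window that drops token $i$ at time $g(i)$, where $g$ is computable and satisfies a mild regularity condition. Together with the predecessor relation and computable position predicates, it gives Turing-completeness exactly when $g$ is fractional-exponential (Corollary 5.4). For windows of width one we also determine the required depth (Theorem 5.1). This gives an infinite depth hierarchy for Turing-completeness.

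The lower bound rests on one observation. Counts retain very little of the beginning of a long input, so almost all of that beginning must pass under a window edge late in the run. A model of fixed depth can arrange this only a constant number of times for each position. These few passes must serve all input lengths, up to the exponential length at which the counts can store the beginning outright.

**Organization.** Section 2 defines the models. Section 3 proves the lower bound, and Section 4 gives the matching construction. Section 5 treats the threshold for Turing-completeness. Section 6 concludes.

## 2 Models with Monotone Positional Encodings

Inputs are nonempty, logarithms are binary, and $[\,\cdot\,]$ denotes the indicator of a condition. We write $f^{(k)}$ for the $k$-th iterate of $f$.

A nondecreasing $f$ with $f(n)\ge n$ is **fractional-exponential** if $f^{(k)}(n)\ge2^n$ for some $k$ and all large $n$. We impose no upper bound on $f$. It suffices that $f^{(k)}(n)\ge 2^{n^\varepsilon}$ for some $\varepsilon>0$ and all large $n$, since one can then double $k$. Examples are $2^{2^{\sqrt{\log n}}}$, for large $n$, and the functional roots of Szekeres (1962).

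### 2.1 C-RASP with Chain-of-Thought

An **RPE** is a set $R$ of pairs $(i,j)$ with $1\le i\le j$. Formulas and terms are given by

$$\varphi::=Q_a\mid U\mid\neg\varphi\mid\varphi\wedge\varphi\mid t<t,\qquad t::=c\mid\#[\varphi]\mid\#_R[\varphi]\mid t+t,$$

where $c\in\mathbb N$. At position $j$ of a word $x$:

- $Q_a$ says that $x_j=a$;
- the *position predicate* $U\subseteq\mathbb N$ says that $j\in U$;
- $\#[\varphi]$ counts the positions $i\le j$ satisfying $\varphi$;
- $\#_R[\varphi]$ counts those that also have $(i,j)\in R$.

Equality and subtraction are abbreviations. The **depth** of a formula is its nesting depth of counting terms. Position predicates are special cases of RPEs, namely $\{(j,j):j\in U\}$, but we give them depth zero.

A CoT C-RASP **program** is a finite list of rules $O_\gamma\leftarrow\varphi$ over a finite token alphabet. It repeatedly appends the token $\gamma$ of the first rule that holds at the last position. It accepts on emitting a designated accepting token, and rejects if no rule holds. A class of programs is **Turing-complete** if it recognizes every recursively enumerable language $L\subseteq\Sigma^+$, for every finite $\Sigma$.

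A **length bound** is a nondecreasing $T:\mathbb N\to\mathbb N$ with $T(n)\ge2n$. A model recognizes $L$ **within length $T$** if it accepts exactly $L$ and, for each $w\in L$, the input and CoT together have at most $T(|w|)$ tokens.

**Pointers and controllers.** A **pointer** is an RPE $R$ in which each $j$ has at most one $i$ with $(i,j)\in R$, called the *source* of $j$. We write $\langle R\rangle\varphi$ for $\#_R[\varphi]>0$, and $\langle R\rangle^k$ for $k$ nested applications.

In our constructions, CoT tokens lie outside $\Sigma$, and $\mathit{In}$ abbreviates $\bigvee_{a\in\Sigma}Q_a$. We describe programs as finite *controllers* that inspect finitely many formulas in each step. The state is stored in the last token, with an input letter indicating the initial state. There is one rule for each state and each truth assignment to the inspected formulas.

### 2.2 Monotone RPEs

**Definition 2.1.** An **edge** is a nondecreasing $F:\mathbb N\to\mathbb N$ with $F(j)\le j$. An RPE is **monotone** if, on pairs $1\le i\le j$, it is a finite Boolean combination of conditions $i\le F(j)$, $i\in U$ and $j\in V$. Here each $F$ is an edge, and the sets $U,V\subseteq\mathbb N$ are arbitrary.

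For example, local relations use the edges $\max(j-c,0)$, periodic relations use residue classes, and chunked attention uses $c\lfloor j/c\rfloor$. A larger source of examples is the following lemma, proved in Appendix A.

**Lemma 2.2.** *Every RPE that is the set of integer points of a relation first-order definable in $(\mathbb R,+,\times,\exp)$ is monotone. If the relation is semialgebraic, the edges can be chosen so that each is bounded or eventually at least $j^\varepsilon$, for some $\varepsilon>0$.*

**Normal form.** Write the Boolean combination defining a monotone $R$ as a multilinear polynomial, and multiply it by $[i\le j]$. A product of edge conditions is the condition for the minimum of the edges, which is again an edge. Hence

$$[(i,j)\in R]=\sum_k c_k\,[j\in V_k]\,[i\in U_k]\,[i\le F_k(j)],\tag{1}$$

a finite sum with integer coefficients. For a given model, let $\mathcal F$ consist of the identity and all edges in these expansions.

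Let $P_\chi(p)$ be the number of positions in $[1,p]$ that satisfy $\chi$. For a program, let $\Psi$ consist of all subformulas $\chi$ of its rules and the conjunctions $\chi\wedge U_k$. Equation (1) gives the only property of C-RASP that our lower bounds use.

**Fact 2.3.** *The truth value of $\psi\in\Psi$ at position $j$ is determined by $j$, the token at $j$, and the numbers $P_\chi(F(j))$, where $F\in\mathcal F$ and $\chi\in\Psi$ has smaller depth than $\psi$.*

### 2.3 Softmax Transformers

A transformer has fixed depth, dimension, vocabulary and real weights. Position $0$ holds a start token. The initial vector at position $j$ is the token embedding plus an arbitrary absolute encoding $p_j$ with $\sup_j\|p_j\|<\infty$. Given vectors $v_0,v_1,\ldots$, a head returns at $j$ the average of $v_0,\ldots,v_j$ with weights proportional to

$$\exp\bigl(\tau_j\,(\langle \mathbf Q_jv_j,\mathbf K_iv_i\rangle+b(i,j))\bigr).$$

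The scale is $\tau_j=1$ or $\tau_j=\ln(j+1)$. The matrices may depend on the position but have uniformly bounded norm, which allows rotary encodings (RoPE).

The transformer is **monotone** if the bias of each head has one of two forms.

- *Window bias.* We have $b(0,j)=0$. For $i\ge1$, the bias takes finitely many values in $\mathbb R\cup\{-\infty\}$, each on a monotone RPE. This covers zero bias, bucketed distance biases and window masks.
- *ALiBi.* We have $b(i,j)=-\lambda(j-i)$ with $\lambda>0$.

Each layer then applies a fixed map to $v_j$ and the head outputs at $j$. This map is a finite composition of Heaviside gates and maps that are Lipschitz on bounded sets. The latter include ReLU and GELU networks and stabilized layer normalization. The next token maximizes a linear score.

The transformer has **polynomial margin** if there is a $c$ with the following property. In every accepting run of total length $t$, all Heaviside arguments at positions $1,\ldots,t-1$ have absolute value at least $t^{-c}$, and each emitted token wins by at least $t^{-c}$.

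Our scale depends on the query position, so activations never change once computed. Jiang et al. scale by the logarithm of the sequence length. We make no lower-bound claim for transformers that recompute old activations with a new scale at every step. The results on C-RASP do not depend on this choice.

**Proposition 2.4.** *Suppose a program uses RPEs only in formulas $\langle R\rangle\varphi$ with $R$ a monotone pointer. Then a monotone transformer with polynomial margin has the same accepting runs.*

This is the translation of Yang & Chiang (2024) and Huang et al. (2025) with the margins made explicit; see Appendix A.

## 3 Lower Bound

Let PAL be the set of palindromes over $\{0,1\}$.

**Theorem 3.1.** *Let $M$ be a program with monotone RPEs and arbitrary position predicates, or a monotone transformer with polynomial margin. If $M$ recognizes PAL within a length bound $T$, then $T$ is fractional-exponential.*

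We deduce the theorem from a lemma that identifies the input positions on which a period of the run depends.

Let $D\ge1$ bound the depth of $M$. Put $\mathcal H_0=\{\mathrm{id}\}$ and

$$\mathcal H_{r+1}=\{F\circ H:F\in\mathcal F,\ H\in\mathcal H_r\}.$$

These sets increase with $r$, since $\mathrm{id}\in\mathcal F$. We call the members of $\mathcal H_D$ **cursors** and let $K$ be their number. Every cursor is an edge. The positions **swept** between times $s$ and $t$ are

$$W(s,t)=\bigcup_{H\in\mathcal H_D}\bigl(H(s),H(t)\bigr].$$

**Lemma 3.2.** *There is a constant $C$ such that, for all large $t$ and all $s<t$, words of length $s$ can be assigned signatures of at most $(\log t)^C$ bits with the following property. Let $w,w'$ be inputs of the same length $n>s$. Suppose that their prefixes of length $s$ have the same signature, and that they agree on $W(s,t)\cap[1,n]$. If $M$ accepts $w$ within length $t$, then it accepts $w'$.*

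*Proof.* Let $z$ be a proper prefix of the CoT on $w$. By induction on $|z|$, it suffices to show that $x=wz$ and $y=w'z$ produce the same next token. Put $t'=|x|$ and

$$J_\ell=\bigcup_{H\in\mathcal H_{D-\ell}}\bigl(H(s),H(t')\bigr]\qquad(0\le\ell\le D).$$

Then $t'\in J_D\subseteq\cdots\subseteq J_0\subseteq W(s,t)$, so $x$ and $y$ agree on $J_0$. Moreover, for $\ell\ge1$, $j\in J_\ell$ and $F\in\mathcal F$, there is a cursor $H'$ with

$$H'(s)\le F(j)\quad\text{and}\quad\bigl(H'(s),F(j)\bigr]\subseteq J_{\ell-1}.\tag{2}$$

Indeed, choose $H\in\mathcal H_{D-\ell}$ with $H(s)<j\le H(t')$, and take $H'=F\circ H$. Since $F$ is nondecreasing, $H'(s)\le F(j)\le H'(t')$.

Suppose $M$ is a program. The signature lists $P_\chi(H(s))$ for all $\chi\in\Psi$ and all cursors $H$. It has $O(\log t)$ bits and depends only on the first $s$ letters.

We show by induction on $\ell$ that every $\psi\in\Psi$ of depth at most $\ell$ has the same value in $x$ and $y$ at every $j\in J_\ell$. The tokens at $j$ agree. By Fact 2.3, it remains to compare $P_\chi(F(j))$ for $\chi$ of depth less than $\ell$. Split this count at the position $H'(s)$ from (2). The first part is in the signature, and the second agrees by the induction hypothesis. Taking $\ell=D$ and $j=t'$ shows that the same rule fires.

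For a transformer, the counts are replaced by polylogarithmically many rounded moments of the keys. Appendix B gives this case in full. ∎

*Proof of Theorem 3.1.* Fix a large $m$, and define

$$s_0=m,\qquad s_{e+1}=T(s_e+m),\qquad W_e=W(s_e,s_{e+1})\cap[1,m].$$

We call $[s_e,s_{e+1}]$ the $e$-th *epoch*.

**Each epoch sweeps almost all of $[1,m]$.** Consider the $2^{m-|W_e|}$ words $u\in\{0,1\}^m$ that are zero on $W_e$. The palindrome $u\,0^{s_e-m}\,u^{\mathrm{rev}}$ has length $s_e+m$, so it is accepted within length $s_{e+1}$.

Apply Lemma 3.2 with $s=s_e$ and $t=s_{e+1}$. Suppose two such words $u\ne v$ gave $u0^{s_e-m}$ and $v0^{s_e-m}$ the same signature. Then $M$ would accept the non-palindrome $v\,0^{s_e-m}\,u^{\mathrm{rev}}$. Therefore

$$|W_e|\ge m-(\log s_{e+1})^C.\tag{3}$$

**Each cursor sweeps a position at most once.** For a fixed cursor $H$, the intervals $(H(s_e),H(s_{e+1})]$ are disjoint. Hence $\sum_{e=0}^K|W_e|\le Km$. Summing (3) over these $K+1$ epochs gives

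$$m\le(K+1)(\log s_{K+1})^C.$$

Finally, $s_{e+1}\le T(2s_e)\le T^{(2)}(s_e)$. Thus, for all large $m$,

$$T^{(2K+2)}(m)\ge s_{K+1}\ge2^{(m/(K+1))^{1/C}},$$

so $T$ is fractional-exponential. ∎

## 4 Matching Construction

Theorem 3.1 excludes polynomial and quasi-polynomial length. We now show that every length bound it permits can be attained, up to a constant factor and an additive polynomial.

**Theorem 4.1.** *For every fractional-exponential length bound $T$ there are three monotone pointers, computable if $T$ is, with the following property. Suppose a deterministic single-tape Turing machine recognizes $L\subseteq\Sigma^+$ and takes at most $\theta(n)$ steps on accepted inputs of length $n$. Then a program using these pointers, and no position predicates, recognizes $L$ within length*

$$O\bigl(T(n)+n^c+\theta(n)^2\bigr),$$

*where $c$ is an absolute constant. So does a monotone transformer with polynomial margin.*

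There is no restriction on $\theta$, so these pointers give Turing-completeness. The statement about transformers follows from Proposition 2.4. We construct the program below.

**The relative positional encodings.** If $g$ is strictly increasing and $g(i)\ge i$, its graph $\{(i,g(i)):i\ge1\}$ is a monotone pointer. It is defined by $F(j-1)<i\le F(j)$, where

$$F(j)=\max\{i\ge1:g(i)\le j\},\qquad\max\emptyset=0.\tag{4}$$

Our first two pointers are such graphs.

1. *The tape pointer $A$.* Row $r$ consists of the $2r-1$ positions in $((r-1)^2,r^2]$, and cell $(r,p)$ is position $(r-1)^2+p$. For $1\le p\le2r-1$, position $r^2+p-1$ has source $(r,p)$. So the controller can read cell $(r,p)$ just as it emits cell $(r+1,p)$.

2. *The delay pointer $G$.* This is the graph of $g(i)=(\lceil\sqrt{T(i)}\rceil+i)^2$. All its values are squares, and $T(i)\le g(i)=O(T(i)+i^2)$. Fix $k$ such that $g^{(k)}(i)\ge2^i$ for all $i\ge1$. The assumption on $T$ gives this for large $i$. Since $g(i)>i$, increasing $k$ covers the rest.

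3. *The logarithmic pointer $B$.* Position $j\ge1$ has source $\lfloor\log j\rfloor+1$. This pointer lies between the edges $\lfloor\log j\rfloor$ and $\lfloor\log j\rfloor+1$, both set to $0$ at $j=0$.

A position $j\ge2$ is a square exactly when $j$ has an $A$-source and $j-1$ has none. The controller starts at position $n=|w|$, so it detects every square greater than $n$.

**Overview.** Following $G$ for $1,\ldots,k$ steps gives $k$ cursors. Between times $n$ and $g(n)$ they read adjacent segments of the input, and together they miss at most the first $\log n$ letters. The pointer $B$ has already stored those letters as the binary digits of counts. Phase I writes all this information into a row. Phase II runs a Turing machine on that row.

**Phase I: Loading the input.** The controller emits blanks up to the first square $r_0^2>n$. Later cells have $k+|\Sigma|+1$ tracks. Each new row copies the previous one through $A$, reading input letters and missing sources as blank. While copying, the controller may append one symbol to each track by writing it in that track's first blank cell. There is always room, because each row is two cells longer than the last.

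For $a\in\Sigma$, let $Z_a=\#[\mathit{In}\wedge\langle B\rangle Q_a]$. This term is constant from position $n$ on. At each square $j\ge r_0^2$, the controller chooses what to append in the next row.

- On track $s\in\{1,\ldots,k\}$, it appends $a\in\Sigma$ if $j\le g(n)$ and $\langle G\rangle^sQ_a$ holds.
- On the track for $a\in\Sigma$, it appends a mark if fewer than $Z_a$ marks have been appended there.
- On the last track, it appends a mark if fewer than $\#[\mathit{In}]=n$ marks have been appended there.

Tokens that append a mark carry a flag for that track, so the number of appended marks is a counting term. The controller also knows whether $j\le g(n)$, because $g(n)$ is the first position from $n$ on at which $\#[\langle G\rangle\mathit{In}]=\#[\mathit{In}]$.

The phase ends at the first square $r_1^2>g(n)$ at which no mark is due. Since $r_0\le\sqrt{g(n)}$ and $Z_a\le n$, we have $r_1\le\sqrt{g(n)}+n+1$.

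**Recovering the input.** Track $s$ now lists, in order, the letters $w_i$ with $n<g^{(s)}(i)\le g(n)$. As $g$ is strictly increasing, this condition is equivalent to

$$g^{(s-1)}(i)\le n<g^{(s)}(i).$$

Concatenating tracks $k,k-1,\ldots,1$ therefore gives the suffix of $w$ on the positions with $g^{(k)}(i)>n$.

Put $\ell=\lfloor\log n\rfloor+1$. This suffix contains $w_\ell\cdots w_n$, because $g^{(k)}(\ell)\ge2^\ell>n$. The last track gives $n$, so these letters can be located in it. Moreover,

$$Z_a=\sum_{i<\ell}2^{i-1}[w_i=a]+(n-2^{\ell-1}+1)\,[w_\ell=a].$$

The last summand is known, and the binary digits of the remainder give $w_1\cdots w_{\ell-1}$. Each track has at most $n$ nonblank cells. So a single-tape machine recovers $w$ from the row in time polynomial in $n$.

**Phase II: Simulating the Turing machine.** Consider a machine with a two-way infinite tape that first recovers $w$ and then runs the given machine. Store its state in the scanned cell. The next content of each cell is then a function $\delta$ of that cell and its two neighbours.

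The controller copies one more row and places the initial state in its first cell. After that it writes

$$\mathrm{cell}(r+1,p)=\delta\bigl(\mathrm{cell}(r,p-2),\mathrm{cell}(r,p-1),\mathrm{cell}(r,p)\bigr),$$

where cells outside a row are blank. It reads the last argument through $A$ and remembers the other two. Each row thus holds the next configuration, on a tape segment extended by one cell at each end. The controller accepts when an accepting state appears.

An accepting run uses at most $\sqrt{g(n)}+n^{O(1)}+\theta(n)+O(1)$ rows. Its length is at most the square of this number, which proves Theorem 4.1. ∎

**Corollary 4.2.** *There is a constant $c$ such that, for every length bound with $T(n)\ge n^c$, the following are equivalent:*

1. *$T$ is fractional-exponential.*
2. *Some program with monotone RPEs recognizes PAL within length $O(T)$.*
3. *Some monotone transformer with polynomial margin recognizes PAL within length $O(T)$.*

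*Proof.* Theorem 4.1 shows that (1) implies (2) and (3). Conversely, $2^kT\le T^{(k+1)}$, so Theorem 3.1 applies to an iterate of $T$. ∎

Monotonicity cannot be dropped from Theorem 3.1. Appendix C shows that polynomial length becomes possible if edges may move backwards $O(\log\log N)$ times before position $N$. It also shows that $(\log\log N)^{\Omega(1)}$ such moves are necessary.

## 5 The Threshold for Turing-Completeness

We now allow arbitrarily long CoTs and ask which monotone RPEs give Turing-completeness. This section concerns C-RASP.

Let $g$ be strictly increasing on the positive integers, with $g(i)>i$. The pointer

$$R_g=\{(i,j):g(i)\le j<g(i+1)\}$$

is a window of width one that reaches position $i$ at time $g(i)$. Its edges are $F$ and $\max(F-1,0)$, with $F$ as in (4).

Call $g$ **steady** if $g(i+1)-g(i)\ge\varepsilon\,g(i)/i$ for some $\varepsilon\in(0,1]$ and all $i$. Every convex $g$ is steady.

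**Theorem 5.1.** *Let $g$ be computable and steady, and let $d\ge1$. The following are equivalent:*

1. *$g^{(d)}(m)\ge2^{cm}$ for some $c>0$ and all large $m$.*
2. *Programs of depth at most $d+1$ with $R_g$ and computable position predicates are Turing-complete.*
3. *Some program of depth at most $d+1$ with $R_g$ and arbitrary position predicates recognizes PAL.*

*Moreover, if $g$ is computable and $g^{(d)}(i+1)\ge2g^{(d)}(i)$ for all $i$, then (2) holds without position predicates, whether or not $g$ is steady.*

Necessity follows from a bound for all monotone RPEs. The **horizon** $h(m)$ of $\mathcal F$ is the least $j_0\ge m$ such that $F(j)\ge m$ for all $j>j_0$ and all unbounded $F\in\mathcal F$. After time $h(m)$, every unbounded edge has passed the first $m$ positions.

**Proposition 5.2.** *If a program of depth at most $D\ge1$, with monotone RPEs and arbitrary position predicates, recognizes PAL, then $h^{(D-1)}(m)\ge2^{cm}$ for some $c>0$ and all large $m$.*

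*Proof.* Let $b$ bound the values of all bounded edges. Fix $m>b$ and put $m_\ell=h^{(\ell)}(m)$. For $u\in0^b\{0,1\}^{m-b}$, let $\bar u=u0^{m_D-m}$. The signature of $u$ lists the value $P_\chi(m_\ell)$ on $\bar u$, for each $\ell<D$ and each $\chi\in\Psi$ of depth $\ell$. There are at most $(m_{D-1}+1)^{|\Psi|}$ signatures.

Suppose $u\neq v$ have the same signature, and let $z$ be any word. We claim that every $\psi\in\Psi$ of depth $\ell$ has the same value on $\bar uz$ and $\bar vz$ at each position $j>m_\ell$.

We use induction on $\ell$. The tokens at $j$ agree, so by Fact 2.3 it suffices to compare $P_\chi(F(j))$ for $\chi$ of depth $\ell'<\ell$. If $F$ is bounded, this count depends only on the first $b$ letters. Otherwise $F(j)\ge m_{\ell-1}\ge m_{\ell'}$. The count up to $m_{\ell'}$ is then in the signature, and the rest agrees by induction.

Consequently, $\bar u\,u^{\mathrm{rev}}$ and $\bar v\,u^{\mathrm{rev}}$ generate the same CoT. Only the first is a palindrome, which is a contradiction. Hence $2^{m-b}\le(m_{D-1}+1)^{|\Psi|}$. ∎

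*Proof of Theorem 5.1.* Clearly (2) implies (3). The horizon of $R_g$ is $h(m)=g(m+1)-1$, so $h^{(d)}(m)=g^{(d)}(m+1)-1$. By Proposition 5.2, (3) implies (1).

Now assume (1). Put $E=g^{(d)}$ and $I_i=[E(i),E(i+1))$. Since $F(j)\ge i$ exactly when $j\ge g(i)$, following $R_g$ for $d$ steps leads from $j$ to $i$ exactly when $j\in I_i$.

**The blocks are long.** Steadiness gives $g(i+1)/g(i)\ge1+\varepsilon/i\ge(1+1/i)^\varepsilon$. Hence $g(y)/g(x)\ge(y/x)^\varepsilon$ for $y\ge x$. Iterating,

$$E(i+1)/E(i)\ge(1+1/i)^{\varepsilon^d}\ge1+\varepsilon^d/(2i).$$

So $|I_i|\ge2^{\Omega(i)}$. For a sufficiently large integer $q$, we have $|I_i|\ge2^{\lfloor i/q\rfloor}$ for all $i\ge1$.

**Encoding the input.** For $0\le r<q$, let $U_r$ consist of the first $2^{\lfloor i/q\rfloor}$ positions of each block $I_i$ with $i\equiv r\pmod q$. These computable predicates do not depend on the language. The program emits blanks until $\langle R_g\rangle^d\neg\mathit{In}$ holds, which first happens at position $E(n+1)$. From then on,

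$$Z_{a,r}:=\#\bigl[U_r\wedge\langle R_g\rangle^dQ_a\bigr]=\sum_{i\le n,\ i\equiv r\ (\mathrm{mod}\ q)}2^{\lfloor i/q\rfloor}[w_i=a].$$

These finitely many terms of depth $d+1$ form a computable injective encoding of $w$.

If $E(i+1)\ge2E(i)$ for all $i$, we use instead the terms $\#[\langle R_g\rangle^dQ_a]=\sum_{i\le n}|I_i|\,[w_i=a]$. This encoding is also injective, since $|I_i|\ge E(i)>\sum_{i'<i}|I_{i'}|$.

**Running a counter machine.** We finish as Jiang et al. do. For each recursively enumerable $X\subseteq\mathbb N^k$, a deterministic $(k+3)$-counter machine accepts from the counter values $(\mathbf x,0,0,0)$ exactly when $\mathbf x\in X$ (Jiang et al., 2025, Lemma 3.5, based on Minsky, 1961). Take $X$ to be the set of encodings of words in $L$.

The program emits one token per transition of this machine. Each counter equals its initial term plus a fixed integer combination of the counts of transition tokens. All counter tests are therefore formulas of depth at most $d+1$. ∎

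**Example 1.** Take $g(i)=2^i$, so that position $j$ points to $\lfloor\log j\rfloor$. On input $abb$, the program pads to length $16$. It then has $\#[\langle R_g\rangle Q_a]=2$ and $\#[\langle R_g\rangle Q_b]=4+8$.

This single pointer gives Turing-completeness at depth two, which is optimal among monotone RPEs by Proposition 5.2. It can thus replace the RPE in Theorem 4.3 of Jiang et al. Their Proposition 2.3, which says that languages of CoT C-RASP with a fixed RPE are length-generalizably learnable with that RPE, applies to it as well.

**Corollary 5.3.** *No program with semialgebraic RPEs recognizes PAL, even with periodic relations, arbitrary position predicates and unlimited CoT length.*

*Proof.* By Lemma 2.2, the horizon is polynomially bounded, and so are its iterates. Apply Proposition 5.2. ∎

**Corollary 5.4.** *Let $g$ be computable and steady. Programs with the sliding window $S=\{(i,j):i\le j<g(i)\}$, the predecessor relation $Y=\{(j-1,j):j\ge2\}$ and computable position predicates are Turing-complete if and only if $g$ is fractional-exponential.*

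*Proof.* The horizon is at most $g$, so Proposition 5.2 gives necessity. For sufficiency, $\#[\varphi]-\#_S[\varphi]$ counts $\varphi$ on $[1,F(j)]$. Hence $\langle R_g\rangle\varphi$ is equivalent to

$$\#[\varphi]-\#_S[\varphi]>\#[\langle Y\rangle\varphi]-\#_S[\langle Y\rangle\varphi],$$

and Theorem 5.1 applies. ∎

**Corollary 5.5.** *For each $d\ge1$ there is a computable monotone pointer with which programs of depth $d+1$, without position predicates, are Turing-complete, while no program of depth $d$ recognizes PAL, even with position predicates.*

*Proof.* Start with $n_0=1$ and $n_1=2$. Given $n_e$ and a proper multiple $n_{e+1}$, define $g$ on $[n_e,n_{e+1}]$ by

$$g(i)=\begin{cases}n_{e+1}\,2^{\,i-n_e}&\text{if }d\mid e,\\ (n_{e+1}/n_e)\,i&\text{otherwise.}\end{cases}$$

Put $n_{e+2}=g(n_{e+1})$, which is a proper multiple of $n_{e+1}$. Both cases give $g(n_e)=n_{e+1}$, so the pieces agree at their endpoints. The function $g$ is strictly increasing and maps each interval into the next.

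Two consecutive integers lie in a common interval. In $d$ iterations they pass through exactly one exponential piece. That piece makes their ratio at least $2$, and the later linear pieces preserve it. So the last statement of Theorem 5.1 applies to $R_g$.

If $d\mid e$, then pieces $e+1,\ldots,e+d-1$ all have slope $n_{e+2}/n_{e+1}$. For $m=n_{e+2}$ this gives $g^{(d-1)}(m)\le m^d$. There are infinitely many such $m$, so Proposition 5.2 excludes depth $d$. ∎

## 6 Concluding remarks

**Related work.** The closest results are those of Jiang et al. (2025) and Kraus et al. (2026). The former show that CoT C-RASP without RPEs cannot recognize PAL, using the communication bound of Huang et al. (2025). The latter place CoT C-RASP with local and periodic relations inside $\mathsf{TC}^0$. Our signatures descend from these arguments. A bound at a single cut does not suffice for monotone RPEs, since the whole input can cross that cut. Theorem 3.1 compares several input lengths at once. The view of cursors as one-way reading heads goes back to work on multihead automata, such as Yao & Rivest (1978). For unique hard attention, Amiri et al. (2025) prove linear and near-linear CoT lower bounds.

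Known efficient simulations use resources outside Theorem 3.1. These include hard attention (Merrill & Sabharwal, 2024), a growing vocabulary (Kraus et al., 2026), growing depth and width (Brösamle & Eckstein, 2026), and continuous feedback (Yin & Gao, 2026).

Our tape pointer follows Li & Wang (2025) in treating the CoT as a queue. Their offset depends on the space bound, whereas our relation is fixed. Li, Mao & Teng (2026) observed that a moving window reveals the token it evicts, which is the idea behind the reduction in Corollary 5.4. Their window starts at the input length and is steered by the generated tokens.

Half-exponential functions entered circuit lower bounds through Miltersen, Vinodchandran & Watanabe (1999), and some of those bounds were later raised to exponential (Chen, Hirahara & Ren, 2024). In our setting, Theorem 4.1 rules out such an improvement.

**Future work.** Our lower bound for transformers assumes polynomial margin and does not cover all real-valued biases. It would be useful to know whether it holds for every bias definable with exponentiation. Another question is how the number of iterations in Theorem 3.1 depends on the depth and on the number of edges.

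## A Additional material on Section 2

*Proof of Lemma 2.2.* The real exponential field is o-minimal (Wilkie, 1996). Apply cell decomposition and the monotonicity theorem (van den Dries, 1998, Chapter 3). For all large $j$, membership of $(i,j)$ is then a fixed Boolean combination of conditions $i\le f(j)$ and $i<f(j)$, where $f$ ranges over finitely many definable monotone functions.

For integer $i$, these conditions become $i\le\lfloor f(j)\rfloor$ and $i\le\lceil f(j)\rceil-1$. Clip each right-hand side to $[0,j]$. The result is eventually nondecreasing, because it is eventually constant when $f$ is nonincreasing. Setting it to zero on an initial segment gives an edge. The finitely many pairs with small $j$ are described by conditions $i\in U$ and $j\in V$.

A semialgebraic function tending to infinity is asymptotic to $aj^r$ with $a,r>0$. This gives the second statement. ∎

*Proof of Proposition 2.4.* We keep one coordinate for the start token and one $\{0,1\}$-valued coordinate per subformula. The subformula coordinates are set to zero at position $0$. Letters and position predicates come from the initial vectors. Boolean operations are Heaviside gates with margin $1/2$.

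A comparison has the form $\sum_kc_k\#[\varphi_k]+c_0>0$ with integer coefficients. Using the start token for the constant, a uniform head gives

$$\frac{\sum_kc_k\#[\varphi_k]+c_0-1/2}{j+1}.$$

Its sign decides the comparison, and its absolute value is at least $1/(2j+2)$.

For $\langle R\rangle\varphi$, use zero keys and queries, the bias $[(i,j)\in R]$, and the scale $\ln(j+1)$. If $j$ has no source, the start token receives weight $1/(j+1)$. Otherwise it receives $1/(2j+1)\le2/(3j+3)$. Comparing this weight with $5/6$ of the uniform weight computes a bit $e$, equal to $1$ exactly when a source exists, with margin $1/(6j+6)$.

A source, if present, receives weight $(j+1)/(2j+1)$. Let $y$ be this head's average of the coordinate for $\varphi$. Then $y-\tfrac12-(1-e)$ is positive exactly when $\langle R\rangle\varphi$ holds, and its absolute value is at least $1/(4j+2)$.

Finally, Boolean gates give score $1$ to the token of the first applicable rule and $0$ to all others. If no rule applies, the transformer emits a new non-accepting token and repeats it forever. ∎

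## B Additional material on Section 3

*Proof of Lemma 3.2 for transformers.* We keep the words $x,y$, the sets $J_\ell$ and property (2) from Section 3. The polynomial approximation of attention below follows Alman & Song (2023).

Let $\varepsilon=t^{-A}$, where the constant $A$ is chosen at the end. We write $\mathrm{poly}(t)$ for a power of $t$ whose exponent depends on $M$ but not on $A$. Unmarked norms are maximum norms.

Attention outputs are convex combinations. By induction over the layers, all activations on all words are therefore bounded by a constant. Consider one head, with input vectors $v_i$. Moving a constant factor from keys to queries, we may assume that $\kappa_i=\mathbf K_iv_i\in\mathbb R^d$ and $q_j=\tau_j\mathbf Q_jv_j$ satisfy

$$\|\kappa_i\|\le1,\qquad\|q_j\|_1\le\Lambda=O(\log t).$$

In particular, $e^\Lambda\le\mathrm{poly}(t)$.

**Signature for a window bias.** Expand each level set of the bias by (1). For each set $U$ that occurs, define

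$$S_U(p;q)=\sum_{1\le i\le p,\ i\in U}e^{\langle q,\kappa_i\rangle}(1,v_i),\qquad\mu_{U,\alpha}(p)=\sum_{1\le i\le p,\ i\in U}\kappa_i^\alpha\,(1,v_i),$$

where $\alpha\in\mathbb N^d$ is a multi-index.

On $[-\Lambda,\Lambda]$, the Taylor polynomial of the exponential of degree $r$ has error at most $e^\Lambda\Lambda^{r+1}/(r+1)!$. This is at most $\varepsilon$ for some $r=O_A(\log t)$. Hence, for $p\le t$ and $\|q\|_1\le\Lambda$,

$$\Bigl\|S_U(p;q)-\sum_{|\alpha|\le r}\frac{q^\alpha}{\alpha!}\,\mu_{U,\alpha}(p)\Bigr\|=O(t\varepsilon).$$

The signature contains $\mu_{U,\alpha}(H(s))$, rounded down to multiples of $\varepsilon$, for all such $U$, all cursors $H$ and all $|\alpha|\le r$. Each entry has size $O(t)$, so this takes $O_A((\log t)^{d+1})$ bits. Since $\sum_\alpha|q^\alpha|/\alpha!\le e^\Lambda$, equal signatures imply

$$\|S^x_U(H(s);q)-S^y_U(H(s);q)\|\le\mathrm{poly}(t)\,\varepsilon\qquad\text{whenever }\|q\|_1\le\Lambda.\tag{5}$$

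**Signature for ALiBi.** We have $\tau_j\ge1/2$ for $j\ge1$. So for some $L=O_A(\log t)$, the positions at distance at least $L$ from a query have total unnormalized weight at most $\varepsilon$. The signature contains the rounded vectors $v_i$ for $H(s)-L<i\le H(s)$, $i\ge0$, and all cursors $H$. This takes $O_A((\log t)^2)$ bits.

Collecting these data for all heads and layers gives a signature of $(\log t)^{O(1)}$ bits. It depends only on the first $s$ letters.

**Propagation of errors.** Let $\delta_\ell$ be the largest difference between the layer-$\ell$ vectors of $x$ and $y$ at a position in $J_\ell$. Then $\delta_0=0$. Fix $\ell\ge1$, a position $j\in J_\ell$ and a head of layer $\ell$. Its queries at $j$ differ by at most $\mathrm{poly}(t)\,\delta_{\ell-1}$, because $J_\ell\subseteq J_{\ell-1}$.

We claim that the denominators and the numerators of the head's weighted average differ by at most $\mathrm{poly}(t)(\varepsilon+\delta_{\ell-1})$.

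For a window bias, (1) expresses the denominator and numerator together as the term for position $0$ plus a linear combination of constantly many vectors $S_U(F(j);q_j)$. The coefficients depend only on $j$ and have size at most $\mathrm{poly}(t)$. Replacing the query of $y$ by that of $x$ changes each term by at most $\mathrm{poly}(t)\,\delta_{\ell-1}$, and makes the terms for position $0$ equal. Now split each sum at the position $H'(s)$ from (2). The first parts are close by (5). The second parts range over at most $t$ positions of $J_{\ell-1}$, and so differ by at most $\mathrm{poly}(t)\,\delta_{\ell-1}$.

For ALiBi, discard the positions at distance at least $L$, at a cost of $O(\varepsilon)$. Apply (2) with $F=\mathrm{id}$. Each remaining position lies in $J_{\ell-1}$ or is recorded in the signature. This proves the claim.

Every denominator is at least $e^{-\Lambda}$, because position $0$ or position $j$ has bias zero. So the head outputs also differ by at most $\mathrm{poly}(t)(\varepsilon+\delta_{\ell-1})$.

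Each Lipschitz map multiplies the error by at most a constant. On $x$, every Heaviside argument has absolute value at least $t^{-c}$, where $c$ is the margin exponent. A gate therefore returns the same bit on $y$ if the error is below $t^{-c}$. Thus there is a constant $c_1$, independent of $A$, such that

$$\delta_\ell\le t^{c_1}(\varepsilon+\delta_{\ell-1})$$

whenever the right-hand side is below $t^{-c}$.

Choose $A=(c_1+1)D+c+1$. For large $t$, induction gives $\delta_\ell\le(2t^{c_1})^\ell\varepsilon\le t^{-c-1}$ for all $\ell\le D$. The output scores at $t'\in J_D$ then differ by $O(t^{-c-1})$. The winning token on $x$ has margin at least $t^{-c}$, so it also wins on $y$. ∎

## C Additional material on Section 4

Here we allow edges to be arbitrary functions with $0\le F(j)\le j$. This admits every pointer. A position $j$ is a **rewind** if $F(j+1)<F(j)$ for some edge $F$. Taking minima, as in (1), creates no new rewinds. Let $\rho(N)$ be the number of rewinds below $N$.

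**Proposition C.1.**

1. *Let $M$ be as in Theorem 3.1, of depth $D$, but with arbitrary edges. If $M$ recognizes PAL within polynomial length, then $\rho(N)=\Omega((\log\log N)^{1/D})$.*
2. *There are two computable pointers with $\rho(N)=O(\log\log N)$ with which programs recognize every language in P within polynomial length.*

*Proof.* (1) Call an integer interval $[s,t]$ *clean* if all cursors are nondecreasing on it and no rewind lies in $[H(s),H(t))$ for any $H\in\mathcal H_{D-1}$. Property (2), and hence Lemma 3.2, holds on clean intervals. Subintervals of clean intervals are clean.

We partition $[0,N]$ in $D$ rounds. Suppose all members of $\mathcal H_r$ are nondecreasing on a piece. Cut the piece between $j$ and $j+1$ whenever $H(j)\le p<H(j+1)$ for some $H\in\mathcal H_r$ and some rewind $p$. This makes at most $K\rho(N)$ cuts. On each resulting piece $[s,t]$, no rewind lies in $[H(s),H(t))$ for $H\in\mathcal H_r$, so all members of $\mathcal H_{r+1}$ are nondecreasing there. We end with at most $(K\rho(N)+1)^D$ clean pieces.

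Take $m=\lceil(K+2)(\log N)^C\rceil$ and form the epochs of Section 3. By (3) and the disjointness argument there, no clean piece contains $K+1$ complete epochs. Each cut lies within at most one epoch. So at most $(K+1)(K\rho(N)+1)^D$ epochs end by time $N$.

For polynomial $T$, we have $s_{e+1}\le s_e^{O(1)}$. Hence $\Omega(\log\log N)$ epochs end by time $N$, and the bound follows.

(2) Use the tape pointer $A$, which has no rewinds, and the following pointer. For $e\ge0$ and $2^{2^e}\le r<2^{2^{e+1}}$, position $r^2$ has source $r-2^{2^e}+1$. Other positions have no source.

Let $F(j)$ be the source of the last square up to $j$, and $0$ for $j<4$. The pointer is defined by "$j$ is a square and $\max(F(j)-1,0)<i\le F(j)$". These edges rewind only when $e$ increases, so $\rho(N)=O(\log\log N)$.

Phase I now uses one track. Whenever the source is position $1$, which the formula $\#[\top]=1$ identifies, the controller clears the track and starts recording. While recording, it appends the source letter at each square. It ends the phase when the source is a CoT token.

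Let $r$ be the least number of the form $2^{2^e}$ exceeding $n$. Then $r\le\max(2,n^2)$, and the sweep starting at $r^2$ lasts $r^2-r\ge n+1$ rows. So $w$ is loaded within $O(n^2)$ rows. Phase II is unchanged. ∎
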